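# Metaquerying on Sparse Databases: A Trichotomy via Cell Decompositions for First-Order Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metaquery is a rule template whose predicate variables are to be replaced by database relations so that the resulting rule has high support, cover or confidence. Trying all replacements takes time whose exponent grows with the template. We study when this can be avoided. The parameter is the size of the metaquery together with the maximum arity, and the graph linking constants and relation names is restricted to a class closed under subgraphs.

If the class is nowhere dense, support and cover thresholds can be decided in almost linear time, and the best confidence can be approximated in that time within any fixed factor $1+\varepsilon$. Otherwise all three problems are $W[1]$-hard. Exact confidence has a different boundary. It is fixed-parameter tractable if the class has locally almost bounded degree, and $W[1]$-hard otherwise, already on forests of depth two.

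The algorithms rest on a theorem about first-order logic that holds on every monadically stable graph class. For fixed formulas and $\varepsilon,\delta>0$, the $k$-tuples of an $n$-vertex graph can be efficiently partitioned into $O(n^\delta)$ tree-shaped cells. On each cell, a count of single vertices is exactly a sum of $k$ unary functions, and a count of tuples is constant up to a factor $1+\varepsilon$.

## 1 Introduction

Large databases are searched for regularities as well as for facts. A metaquery [18] tells such a search what shape of regularity to look for. For instance,

$$R(X,Z)\leftarrow P(X,Y),Q(Y,Z)$$

asks for two relations whose composition predicts a third. One answer might be

$$worksIn(X,Z)\leftarrow employedBy(X,Y),\ basedIn(Y,Z).$$

Answers are judged by the plausibility indices *support*, *cover* and *confidence*.

Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli [2] formalized these problems. They showed that finding a rule above a threshold is $NP$-complete for support and cover, and $NP^{PP}$-complete for confidence. With the metaquery and the schema fixed, all three problems are in $TC^0$. Between these extremes lies the case of a short template and many relations. With $N$ relations and $k$ predicate variables, the algorithm of [2] may examine $N^k$ instantiations.

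We ask on which databases the exponent can be made independent of the metaquery. For bounded arity, we answer this for every subgraph-closed restriction on the graph of the database (Theorem 3.6). For support, cover and approximate confidence, the boundary is nowhere denseness. For exact confidence, it is the much stronger condition of locally almost bounded degree.

The algorithmic problem is more general than rule mining. Given a first-order formula $\varphi(\bar x,\bar y)$, one must choose $\bar x$ so as to optimize the number of satisfying $\bar y$, or a ratio of two such numbers. First-order model checking is fixed-parameter tractable on nowhere dense classes [14] and on the larger family of monadically stable classes [6, 8]. On nowhere dense classes, answers can also be counted [15], and grouped counts have recently been studied [4]. Aggregate queries on classes of bounded expansion are treated in [19].

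Less is known about optimizing over the $n^k$ groups. For a single counted variable, Dreier and Rossmanith [10] solve the problem on classes of bounded expansion. Dreier, Mock and Rossmanith [9] reach nowhere dense classes when $\varphi$ is quantifier-free, and [3] treats related problems using twin-width. Support and cover need quantifiers, and confidence needs ratios of counts of tuples.

Our cell decomposition theorem (Theorem 4.2) handles arbitrary first-order formulas on every monadically stable class. It gives exact optimization for one counted variable, and an approximation scheme for ratios of counts of tuples. To our knowledge, both are new even for nowhere dense classes, where they take almost linear time.

Several ingredients come from earlier work. Writing a count as a piecewise sum of unary functions is the idea of [10]. Covering a graph by subpolynomially many shallow tree-like pieces appears in [5, 7]. Combining a game with sparse neighbourhood covers and a locality argument that preserves quantifier rank follows [6, 8, 14]. We add a partition of the tuples, together with a subtraction-free formula for counts along each tree.

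Section 2 recalls metaqueries. Section 3 states the trichotomy and proves the lower bounds. Section 4 proves the decomposition theorem and derives the algorithms. Section 5 summarizes the results.

## 2 Metaquerying

We use the definitions of [2].

### 2.1 Syntax and semantics

A database **DB** is a finite collection of named relations over a finite set of constants. A *fact* is a relation name together with a tuple of that relation. The schema is part of the input.

A metaquery **MQ** has the form $L_0\leftarrow L_1,\dots,L_p$. Each *literal scheme* $L_i$ is an expression $Q(Y_1,\dots,Y_a)$ with $a\ge1$, whose arguments are ordinary variables. The symbol $Q$ is a relation name or a predicate variable. In the second case, $L_i$ is a *relation pattern*. We call a relation name *mentioned* if it occurs in **MQ**.

**Definition 2.1** An *instantiation* $\sigma$ replaces every relation pattern by an atom over **DB**, using one relation name for all occurrences of a predicate variable. It is

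- *type-0* if argument lists are unchanged;
- *type-1* if they may be permuted;
- *type-2* if they may be permuted and padded with fresh variables.

The resulting rule is denoted $\sigma(\mathbf{MQ})$.

### 2.2 Plausibility indices

A *solution* of a set of atoms is an assignment to its variables that turns every atom into a fact. For sets of atoms $A$ and $B$, let $A\uparrow B$ be the fraction of the solutions of $A$ that extend to solutions of $A\cup B$. It is $0$ if $A$ has no solution.

**Definition 2.2** For a rule with head $h$ and body $B$, the *confidence*, *cover* and *support* are

$$cnf=B\uparrow\{h\},\qquad cvr=\{h\}\uparrow B,\qquad sup=\max_{b\in B}\,(\{b\}\uparrow B).$$

The solutions of a single atom correspond to facts. Thus cover and support count single objects of the database, whereas confidence counts tuples whose length grows with the rule.

## 3 Complexity of metaquerying

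### 3.1 Preliminaries

Graphs are finite and simple. A *coloured graph* also carries finitely many unary predicates. We write $B_r(S)$ for the set of vertices within distance $r$ of $S$.

**Definition 3.1** A graph class is *nowhere dense* [17] if for every $s$ there is a $j$ such that no member has a subgraph obtained from $K_j$ by replacing the edges with internally disjoint paths of length at most $s$.

**Definition 3.2** A class has *locally almost bounded degree* if for every $r$ there is a $\Delta$ such that, in every member, each ball of radius $r$ contains at most $\Delta$ vertices of degree greater than $\Delta$.

**Definition 3.3** A class is *monadically stable* if no first-order formula $\varphi(x,y)$ linearly orders arbitrarily large vertex sets in colourings of its members.

Locally almost bounded degree clearly implies nowhere denseness, which implies monadic stability [1]. Monadically stable classes may be dense.

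Let $T_{s,j}$ be the following tree. A root is joined to $j$ *centres* by internally disjoint paths of length $s$, and every centre has $j$ leaves attached.

**Lemma 3.4** *If a subgraph-closed class does not have locally almost bounded degree, then for some $s\ge1$ it contains $T_{s,j}$ for all $j$.*

**Proof.** For some $r$ and every $\Delta$, some member has a ball of radius $r$ with more than $\Delta$ vertices of degree above $\Delta$. In a breadth-first tree of the ball, keep only the paths leading to these vertices.

Fix $j$. For large $\Delta$, some node of this tree has at least $rj$ children. Hence $j$ internally disjoint paths of a common length $s\le r$ lead from it to vertices of high degree. Choose $j$ private neighbours of each endpoint greedily, avoiding the paths. This gives $T_{s,j}$. One value of $s$ works for infinitely many $j$, and therefore for all $j$. □

### 3.2 Complexity measures

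**Definition 3.5** The *graph of an instance* $(\mathbf{DB},\mathbf{MQ})$ has as vertices the constants and the relation names that are not mentioned. Two vertices are adjacent if they occur in a common fact.

Relation names must be vertices, since otherwise unary relations could encode any set system on an edgeless graph. Mentioned names act as labels, as in an ordinary query.

For a graph class $\mathcal G$, an index $I$ and a type $T$, the problem $\mathrm{Meta}(\mathcal G,I,T)$ is as follows. The input is an instance whose graph is in $\mathcal G$, together with a rational $\theta\in[0,1)$. The question is whether some type-$T$ instantiation satisfies $I(\sigma(\mathbf{MQ}))>\theta$.

The *parameter* is the size of **MQ** plus the maximum arity of **DB**, and $n$ is the size of **DB**. *Fixed-parameter tractable* means solvable in time $O(n^c)$ for each parameter value, with $c$ independent of that value. Since the classes are arbitrary, we do not require the algorithms to be uniform in the parameter. Hidden constants, and the word *bounded*, may depend on the class, the parameter, the formulas and the accuracies $\varepsilon,\delta$. Arithmetic operations have unit cost.

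**Theorem 3.6** *Let $\mathcal G$ be closed under subgraphs, and let $T\in\{0,1,2\}$.*

1. *If $\mathcal G$ has locally almost bounded degree, then $\mathrm{Meta}(\mathcal G,I,T)$ is fixed-parameter tractable for all three indices.*
2. *If $\mathcal G$ is nowhere dense but does not have locally almost bounded degree, the problem is fixed-parameter tractable for support and cover. For confidence it is $W[1]$-hard, even with $\theta=1/2$, but approximating the best confidence within any fixed factor $1+\varepsilon$ is fixed-parameter tractable.*
3. *If $\mathcal G$ is not nowhere dense, the problem is $W[1]$-hard for all three indices, even with $\theta=0$.*

The lower bounds are Theorems 3.7 and 3.8. The upper bounds are Theorems 4.12 and 4.13.

### 3.3 Lower bounds

We reduce from MULTICOLOURED CLIQUE, which is $W[1]$-hard [12]. It asks whether a graph with vertex colours $1,\dots,p$ has a clique with one vertex of each colour. We may assume $p\ge3$ and that no edge joins two vertices of the same colour. The first reduction is the standard one for first-order model checking (cf. [11]).

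**Theorem 3.7** *If $\mathcal G$ is closed under subgraphs and not nowhere dense, then $\mathrm{Meta}(\mathcal G,I,T)$ is $W[1]$-hard with $\theta=0$, for every index and type.*

**Proof.** By Ramsey's theorem, there is an $s$ such that $\mathcal G$ contains every graph with its edges replaced by paths of length $s$. Subdivide the input in this way. For $i<j$, let $E_{ij}$ hold the arcs of the paths from colour $i$ to colour $j$.

The body requires an $E_{ij}$-walk of length $s$ from $X_i$ to $X_j$ for all $i<j$, and the head repeats one body atom. Each index is positive exactly when the body has a solution, that is, when the clique exists. □

**Theorem 3.8** *If $\mathcal G$ is closed under subgraphs and does not have locally almost bounded degree, then $\mathrm{Meta}(\mathcal G,cnf,T)$ is $W[1]$-hard with $\theta=1/2$, for every type. Relations of arity at most two suffice.*

**Proof.** Take $s$ from Lemma 3.4. Number the vertices of the input graph $1,\dots,\nu$, and divide its edges into groups according to their pair of colours. A *selection* picks one edge $e_g$ from each group $g$.

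*Equations.* For each colour $i$ and each two groups $g\ne g'$ involving $i$, define a weight function on edges. An edge of $g$ weighs the number of its endpoint of colour $i$. An edge of $g'$ weighs $\nu$ minus the number of its endpoint of colour $i$. All other edges weigh $0$.

Call these functions $w_1,\dots,w_D$, and put $w_{D+j}=w_j$ for $j\le D$. A selection is the edge set of a multicoloured clique exactly when all the sums $S_j=\sum_g w_j(e_g)$ equal $\nu$.

*Links.* The constants are vertices of a sufficiently large tree from Lemma 3.4. We use one centre for each input edge and one for each $\alpha\in\{0,1\}^{2D}$. Let $C$ be the number of these centres.

For a function $u$ from centres to natural numbers, let the relation $E_u$ contain

- the arcs of the paths from the centres to the root;
- arcs from each centre $v$ to $u(v)$ of its leaves;
- a loop at each of those leaves.

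Let $\mathrm{Link}_u(Y,Y')$ be the conjunction, on fresh auxiliary variables, describing two $E_u$-walks of length $s$ that start at $Y$ and $Y'$ and have a common end. At centres $v,v'$ it has $1+u(v)$ solutions if $v=v'$, and one solution otherwise.

Extend $w_j$ by zero to the centres $\alpha$. Let $u_j(\alpha)=\alpha_j$, and let $u_j$ be zero on the other centres.

*Coefficients.* Put $K=C+\nu$, and consider the multilinear polynomial

$$f(U_1,\dots,U_{2D})=1-2\sum_{j=1}^{D}(U_j-K)(U_{D+j}-K).$$

In each term, substitute $1=(U_j+1)-U_j$ for the absent variables and $U_j-K=(K+1)U_j-K(U_j+1)$ for the present ones. This gives

$$f=\sum_{\alpha}c_\alpha\prod_{j=1}^{2D}(U_j+\alpha_j),$$

with integers $|c_\alpha|\le 1+2D(K+1)^2$.

Let $F$ relate each centre $\alpha$ to $|c_\alpha|$ of its leaves, and let $H=\{\alpha:c_\alpha>0\}$. Let $Cen$ hold all centres, and let $Grp_g$ hold those of group $g$. Finally, add a unary relation $\{e\}$ for each input edge $e$.

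*The metaquery.* With one predicate variable $P_g$ per group, **MQ** is

$$H(Y)\leftarrow F(Y,W),\ \bigwedge_g\big(P_g(X_g),Grp_g(X_g)\big),\ \bigwedge_{j=1}^{2D}\Big(Cen(Y_j),\ \mathrm{Link}_{u_j}(Y,Y_j),\ \bigwedge_g \mathrm{Link}_{w_j}(X_g,Y_j)\Big).$$

Only the relations $\{e\}$ are not mentioned, and each of their names is one more leaf at its centre. So the graph of the instance is in $\mathcal G$.

Fix $X_g=e_g$ for all $g$, and fix $Y=\alpha$. These centres are distinct. Summing over $Y_j$, the $j$-th block therefore has $C+S_j+\alpha_j$ solutions. For a fixed selection, the number of body solutions satisfying the head, minus the number violating it, is thus

$$\sum_\alpha c_\alpha\prod_{j=1}^{2D}(C+S_j+\alpha_j)=1-2\sum_{j=1}^D(S_j-\nu)^2 .$$

This is positive for a clique and negative otherwise.

If a clique exists, mapping each $P_g$ to $\{e_g\}$ gives confidence above $1/2$. Conversely, an instantiation of any type multiplies the contribution of each selection by a nonnegative integer. If there is no clique, its confidence is therefore at most $1/2$. The metaquery depends only on $p$ and $s$, and the database has size $2^{O(D)}\nu^{O(1)}$. □

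## 4 Algorithms for metaquery answering

### 4.1 Cells

Consider a rooted tree whose leaves all have the same depth and are distinct vertices of a graph. The *shape* of a tuple $\bar a$ of leaves records, for all $i,j$, the depth of the lowest common ancestor of $a_i$ and $a_j$.

**Definition 4.1** A *cell* is given by such a tree, sets $A_1,\dots,A_k$ of leaves, and a shape. It consists of the tuples of $A_1\times\dots\times A_k$ having that shape.

For a formula $\varphi(\bar x,\bar y)$, let $\#\varphi(\bar a)$ be the number of tuples $\bar b$ with $G\models\varphi(\bar a,\bar b)$. We call an algorithm on a monadically stable class *fast* if it runs in time $O(n^c)$ for an absolute constant $c$, and in time $O(n^{1+\delta})$ for any prescribed $\delta>0$ when the class is nowhere dense.

**Theorem 4.2 (Cell decomposition)** *Fix a monadically stable class, numbers $\varepsilon,\delta>0$, and finitely many first-order formulas $\varphi(\bar x,\bar y)$ with $|\bar x|=k$. There is a fast algorithm that, given a coloured $n$-vertex graph $G$ from the class, partitions $V(G)^k$ into $O(n^\delta)$ cells of bounded depth. Each cell and each of the formulas satisfy the following.*

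1. *For all $\bar a,\bar a'$ in the cell, $\#\varphi(\bar a)\le(1+\varepsilon)\,\#\varphi(\bar a')$. In particular, if $\bar y$ is empty, then $\varphi$ has one truth value on the cell.*
2. *If $\bar y$ is a single variable, then for any $w:V(G)\to\mathbb Z$ a fast algorithm computes functions $\omega_i:V(G)\to\mathbb Z$ such that, throughout the cell,*
$$\sum_{b\,:\,G\models\varphi(\bar a,b)}w(b)=\omega_1(a_1)+\dots+\omega_k(a_k).$$
*Their absolute values are $O(\sum_b|w(b)|)$.*

The proof occupies Sections 4.2 to 4.4. Cells are useful because of the following fact.

**Lemma 4.3** *For a cell of bounded depth and functions $g_i$ into a commutative semiring, the sum of $\prod_i g_i(a_i)$ over the cell can be computed with $O(n)$ semiring operations.*

**Proof.** Proceed from the leaves upwards. For each node and each set of positions, compute the sum over the placements of these positions below the node that respect the shape. The shape divides the positions into groups that must go to distinct children. Scan the children, keeping one partial sum for each subset of the groups. □

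In the Boolean and max-plus semirings, the same procedure also returns a witness.

### 4.2 Hierarchies

For vertex sets $A,A'$, the *flip* $(A,A')$ complements adjacency on the pairs $\{u,v\}$ with $u\in A$, $v\in A'$ and $u\ne v$.

In the *Flipper game* of radius $\rho$, the arena is initially $G$. In each round, the opponent restricts the arena to one of its balls of radius $\rho$, and Flipper then applies a flip. Flipper wins when one vertex is left. In the *Splitter game*, the second move deletes one vertex instead, and the goal is the empty graph.

**Proposition 4.4** *The following hold for every monadically stable class.*

- *(a) Each fixed first-order sentence can be evaluated on coloured members by a fast algorithm [6, 14].*
- *(b) For fixed $R$ and $\delta>0$, a fast algorithm computes a family of vertex sets and, for each vertex $v$, a member $X(v)\supseteq B_R(v)$. Any two vertices of a member are at distance at most $4R$ in the graph, and every vertex is in $O(n^\delta)$ members [6, 14].*
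- *(c) For every $\rho$, Flipper wins in a bounded number of rounds, with moves computable in time $O(n^2)$ [13]. If the class is nowhere dense, Splitter wins in a bounded number of rounds [14].*

By marking candidate sets with colours and halving them, $O(\log n)$ uses of (a) find a tuple satisfying a given formula, if one exists.

We let the opponent choose any nonempty subset of a ball. Flipper can answer by playing the original game and restricting the flips to the subset.

For nowhere dense classes we use a cheaper strategy. Flipper isolates the vertex $v$ that Splitter would delete, by flipping $\{v\}$ against its neighbourhood. Splitter's ability to win in $j$ rounds passes to induced subgraphs. Moreover, "Splitter wins in $j$ more rounds after deleting $v$" is a first-order property of $v$. So (a) finds a move in time almost linear in the current arena.

All arenas are induced subgraphs of graphs obtained by boundedly many flips. They therefore form a monadically stable class. In the nowhere dense case they are subgraphs of $G$. Hence Proposition 4.4 applies to them too.

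**Lemma 4.5** *For fixed $R$ and $\delta>0$, a fast algorithm partitions the vertices into $O(n^\delta)$ layers, and each layer into blocks, so that*

- *vertices of one block are at distance at most $4R$;*
- *different blocks of one layer are at distance greater than $R$.*

**Proof.** Apply Proposition 4.4(b). Keep only the sets $X(v)$, number them within $1,\dots,n$, and let $\lambda$ bound the number of sets containing any vertex.

For a vertex $v$, consider the differences between the numbers of the sets containing it. Together they have at most $\lambda^2\log_2 n$ prime divisors. So the least prime $p(v)$ modulo which these numbers are distinct is $(\lambda\log n)^{O(1)}$.

Name the layer of $v$ by the pair consisting of $p(v)$ and the residue of the number of $X(v)$ modulo $p(v)$. Within a layer, form blocks according to $X(v)$.

Suppose that $u$ and $v$ share a layer and are at distance at most $R$. Then both $X(u)$ and $X(v)$ contain $v$, and their numbers agree modulo $p(v)$. So they are equal. A sufficiently small exponent in (b) gives the bound on the number of layers. □

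**Definition 4.6** A *hierarchy* of depth $d$ and radius $r$ on $G$ is a rooted tree. Each node is a nonempty vertex set $P$ carrying a coloured graph $H_P$, subject to the following conditions.

- The root carries $G$.
- The children of $P$ are disjoint subsets of $P$. Nodes at depth $d$ are singletons and have no children.
- For a child $Q$, the *margin at $P$* of $v\in Q$ is $\min(r,\mathrm{dist}_{H_P}(v,P\setminus Q))$. Vertices of $P$ in no child have margin $0$.
- $H_Q$ is obtained from $H_P[Q]$ by recording the margins as new colours, applying one flip, and recording the two sets of the flip as new colours.

A vertex is *central* if it belongs to a node of depth $d$ and has margin $r$ at every proper ancestor of that node.

In $H_P$, the margins of adjacent vertices differ by at most one. A vertex of margin at least two has all its neighbours in its own child.

**Lemma 4.7** *For fixed $k,r,\delta$, a fast algorithm partitions $V(G)^k$ into $O(n^\delta)$ boxes $A_1\times\dots\times A_k$. With each box it computes a hierarchy of radius $r$ and bounded depth in which all vertices of $A_1\cup\dots\cup A_k$ are central.*

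**Proof.** Put $R=4r(k^2+1)$, and let $d$ bound the length of the game of radius $5R$. Start with the box $V(G)^k$ and the root alone. We refine $d$ times. Throughout, every vertex of every $A_i$ lies in a node of the current depth, and it has had margin $r$ at all earlier nodes.

Consider a current box. Apply Lemma 4.5 to $H_P$ for every node $P$ of the current depth, using a common set of layer names. For a tuple $\bar a$ in the box, record

- the name $\gamma_j$ of the layer of $a_j$ in its node;
- the distance $d_{ij}$, truncated at $R$, from $a_i$ to the layer named $\gamma_j$ in the node of $a_i$.

Once the names $\gamma_j$ are fixed, each of these conditions concerns one coordinate. So tuples with equal records form a box, and these boxes partition the old one.

For a new box, choose $h\in\{r,3r,\dots,(2k^2+1)r\}$ such that no $d_{ij}$ lies in $(h-r,h+r]$. This is possible because there are $k^2+1$ disjoint intervals. Note that $2h\le R$ and $h+r<R$.

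In each current node $P$, let $U_j$ be the layer named $\gamma_j$. The children of $P$ are the nonempty sets

$$B_h(Z)\setminus B_h(U_1\cup\dots\cup U_{j-1}),\qquad 1\le j\le k,\quad Z\text{ a block of }U_j,$$

with distances taken in $H_P$. They are disjoint, since blocks of one layer are more than $2h$ apart.

Take $v$ in the $i$-th factor of the new box. Since $d_{ii}=0$, there is a least $j$ with $d_{ij}\le h-r$. Then $B_r(v)\subseteq B_h(Z)$ for a block $Z$ of $U_j$. For $j'<j$ we have $d_{ij'}>h+r$, so $B_r(v)$ misses $B_h(U_{j'})$. Thus $v$ lies in a child and has margin $r$.

Every child lies in a ball of radius $4R+2h\le5R$, so it is a legal move of the opponent. Flipper's answer defines its graph. On a singleton we use the empty flip. Each branch is a play of the game, so nodes at depth $d$ are singletons.

Each round multiplies the number of boxes by $O(n^{k\delta'})$, where $\delta'$ is the exponent used in Lemma 4.5. Take $\delta'$ sufficiently small. □

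### 4.3 Types and counts in a hierarchy

Fix a quantifier rank $q$. The *type* $\mathrm{tp}(H,\bar z)$ is the set of formulas of rank at most $q$ satisfied by $\bar z$ in $H$. For a bounded tuple length and number of colours, there are boundedly many types, each defined by one formula.

Let $P$ be a node of depth less than $d$. An integer $t$ with $2^q<t\le r$ is a *gap* of a tuple $\bar z$ in $P$ if no entry has its margin in $[t-2^q,t)$. Given a gap, entries of margin at least $t$ are *inner*, and the others are *outer*. The positions of the inner entries lying in one child $Q$ form a *group*. The *type of the group* is the type of these entries in $H_Q$.

**Lemma 4.8** *Let $\bar z,\bar z'$ be tuples in $P$ with a common gap $t$. Suppose that they have the same outer entries at the same positions, the same groups, and the same group types. Then $\mathrm{tp}(H_P,\bar z)=\mathrm{tp}(H_P,\bar z')$.*

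**Proof.** Map the child of each group of $\bar z$ to the child of the same group of $\bar z'$. This partial injection preserves the type of $H_Q$ with the empty tuple. It therefore extends to a permutation $\pi$ of all the children with the same property.

We describe Duplicator's strategy in the $q$-round Ehrenfeucht–Fraïssé game. With $p$ rounds left, she maintains a number $t>2^p$ and a division of the pebble pairs into outer and inner ones such that

- an outer pair consists of the same vertex twice, of margin less than $t-2^p$;
- an inner pair lies in some $Q$ and $\pi(Q)$, with margins at least $t$;
- for every child $Q$, the inner pebbles in $H_Q$ and in $H_{\pi(Q)}$ satisfy the same formulas of rank $p$.

This holds at the start. Suppose that Spoiler picks a vertex of margin less than $t-2^{p-1}$. Duplicator picks the same vertex and keeps $t$.

Otherwise the vertex lies in a child, and she answers according to the game between $H_Q$ and $H_{\pi(Q)}$. Margins are colours, so her vertex has the same margin. She then replaces $t$ by $t-2^{p-1}$. The invariant is preserved in both cases.

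At the end, inner margins are at least two and exceed all outer margins by at least two. So an inner pebble is distinct from, and nonadjacent in $H_P$ to, every outer pebble and every inner pebble in another child. Within a child, adjacency in $H_P$ is determined by adjacency and colours in $H_Q$. Outer pebbles are mapped identically. Hence the pebbles form a partial isomorphism. □

The lemma does not increase the quantifier rank, so one radius serves at every depth. To count tuples of length at most $\ell$, put

$$r=(\ell+1)2^q+1,\qquad t_i=r-i\,2^q\quad(0\le i\le\ell).$$

For a tuple $\bar a$ in $P$ and a type $\tau$ with at most $\ell$ further variables, let

$$N_P(\bar a,\tau)=\big|\{\bar b\text{ in }P:\ \mathrm{tp}(H_P,\bar a\bar b)=\tau\}\big|.$$

Suppose that $\bar a$ consists of at most $k$ central vertices. The $\ell+1$ intervals $[t_i-2^q,t_i)$ are disjoint and do not contain $r$. So every $\bar a\bar b$ has a gap among the $t_i$, and we use the largest.

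The *configuration* of $\bar a\bar b$ records the lengths of $\bar a$ and $\bar b$, this gap $t$, the outer positions, the groups and their types. There are boundedly many configurations. The group types specify the margins of the inner entries. They therefore guarantee that these margins are at least $t$ and that no larger $t_i$ is a gap.

A group is *free* if it contains no position of $\bar a$. For a configuration $\kappa$ we define two numbers.

- $\mathrm{Out}_P(\kappa,\tau)$. Realize the groups of $\kappa$ in distinct children, with the prescribed types. Count the ways of filling the outer positions with vertices of margin less than $t-2^q$ so that the whole tuple has type $\tau$. By Lemma 4.8, the result does not depend on the realization. If there is no realization, the value is $0$.
- $\mathrm{Free}_P(\kappa,S)$, for a set $S$ of children. This is the number of ways of realizing the free groups, with the prescribed types, in distinct children outside $S$.

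**Lemma 4.9** *Let $\bar a$ be a tuple of at most $k$ central vertices in $P$. Let $S$ be the set of children it meets, and let $\bar a_Q$ be its subtuple in $Q$. Then*

$$N_P(\bar a,\tau)=\sum_\kappa \mathrm{Out}_P(\kappa,\tau)\;\mathrm{Free}_P(\kappa,S)\prod_{Q\in S}N_Q(\bar a_Q,\tau_{\kappa,Q}).\qquad(1)$$

*Here $\kappa$ ranges over the configurations that group the positions of $\bar a$ as the children do, and $\tau_{\kappa,Q}$ is the type of the group containing the positions of $\bar a_Q$.*

**Proof.** A tuple $\bar b$ giving configuration $\kappa$ arises from three independent choices. One extends each $\bar a_Q$ to its group, realizes the free groups outside $S$, and fills the outer positions. Whatever the first two choices are, exactly $\mathrm{Out}_P(\kappa,\tau)$ of the third give type $\tau$. □

The factor $\mathrm{Free}$ depends jointly on all the children in $S$. We next show that, up to a small relative error, only boundedly many children matter.

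Fix $\eta>0$, and choose $M>k+\ell$ with $k\ell/(M-k-\ell)\le\eta/(1+\eta)$. For each type $\tau$ with between $1$ and $\ell$ variables, select $M$ children with the largest values of $N_Q(\emptyset,\tau)$, or all children if there are fewer. Let $J_P$ be the set of selected children. Its size is bounded.

**Lemma 4.10** *If $|S|\le k$, then*

$$\mathrm{Free}_P(\kappa,S)\le \mathrm{Free}_P(\kappa,S\cap J_P)\le(1+\eta)\,\mathrm{Free}_P(\kappa,S).$$

**Proof.** The first inequality is clear, and so is the second if $J_P$ contains all children. Otherwise, consider the realizations counted by the middle term.

Fix a free group, of type $\tau$, and fix the realization of all other free groups. Let $\mu$ be the $M$-th largest value of $N_Q(\emptyset,\tau)$. The children in $S\setminus J_P$ offer at most $k\mu$ realizations of the chosen group. The unused children in $J_P\setminus S$ offer at least $(M-k-\ell)\mu$.

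So this group lies in $S\setminus J_P$ in at most a fraction $k/(M-k-\ell)$ of all the realizations. There are at most $\ell$ free groups, and the claim follows. □

### 4.4 Proof of the decomposition theorem

Let $q$ and $\ell$ bound the quantifier ranks and the lengths of $\bar y$. Apply Lemma 4.7 with the radius $r$ chosen above, and treat each box separately.

*Labels.* Number the members of each $J_P$ from $1$. To *round* a positive integer, replace it by the integer part of its logarithm to base $1+\eta$. Zero is rounded to a separate symbol. The *label* of a node $P$ consists of

- its number among the selected children of its parent, or $0$ if it has none;
- at depth $d$, the colours of its single vertex;
- at smaller depths, the rounded values of all $\mathrm{Out}_P(\kappa,\tau)$, and of all $\mathrm{Free}_P(\kappa,S)$ with $S\subseteq J_P$, where $S$ is specified by the numbers of its members.

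A label has boundedly many entries, and the integers being rounded are at most $n^\ell$. So there are $(\log n)^{O(1)}$ labels.

Split each $A_i$ according to the sequence of labels on the path from the root to the vertex. Then split the resulting boxes by shape, in the tree formed by the nodes containing central vertices. This gives a partition into cells. With a smaller exponent in Lemma 4.7, there are $O(n^\delta)$ of them.

*Part 1.* Let $P,P'$ be nodes at depth $d-j$. Say that tuples $\bar a$ in $P$ and $\bar a'$ in $P'$, of at most $k$ central vertices, *match* if they have the same shape and, for each $i$, the paths from $P$ to $a_i$ and from $P'$ to $a_i'$ carry the same labels. We claim that matching tuples satisfy

$$N_P(\bar a,\tau)\le(1+\eta)^{e_j}N_{P'}(\bar a',\tau),\qquad e_0=0,\quad e_{j+1}=3+ke_j.\qquad(2)$$

At depth $d$ the two graphs are isomorphic. At smaller depths, compare the two instances of (1) term by term.

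- The factors $\mathrm{Out}$ differ by at most a factor $1+\eta$, since the labels agree.
- The occupied selected children have the same numbers. By rounding and Lemma 4.10, the factors $\mathrm{Free}$ differ by at most $(1+\eta)^2$.
- There are at most $k$ remaining factors, and the induction hypothesis applies to each.

All terms are nonnegative, so (2) follows.

Any two tuples of a cell match at the root, and $\#\varphi$ is a sum of counts $N_{\rm root}(\cdot,\tau)$. The depth $d$ does not depend on $\eta$. Choosing $\eta$ with $(1+\eta)^{e_d}\le1+\varepsilon$ proves Part 1.

When $\tau$ has no further variables, (2) also shows that the type of every subtuple $\bar a_Q$ in $H_Q$ is constant on a cell.

*Part 2.* For types with one further variable, let $W_P(\bar a,\tau)$ be the total weight of the vertices counted by $N_P(\bar a,\tau)$. Repeat the proof of Lemma 4.9 with weights.

On a fixed cell, the types of the subtuples $\bar a_Q$ are fixed, so we may restrict to the configurations that agree with them. Each contributes one of three expressions.

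- If the counted vertex is outer, the contribution is the weighted version of $\mathrm{Out}_P(\kappa,\tau)$. It depends only on $P$.
- If it forms a free group of type $\tau'$, the contribution is
$$\mathrm{Out}_P(\kappa,\tau)\Big(\sum_{Q\text{ child of }P}W_Q(\emptyset,\tau')-\sum_{Q\in S}W_Q(\emptyset,\tau')\Big).$$
- If it joins the group of $\bar a_Q$, the contribution is $\mathrm{Out}_P(\kappa,\tau)\,W_Q(\bar a_Q,\tau_{\kappa,Q})$.

In the last two cases there is no outer position. So $\mathrm{Out}_P(\kappa,\tau)$ is $0$ or $1$, and the label of $P$ makes it constant on the cell.

Expand from the root down to depth $d$, where $W_P$ depends only on the single vertex of $P$. The weighted count becomes a sum of boundedly many terms, each of absolute value at most $\sum_b|w(b)|$. Each term depends only on the ancestor of one $a_i$ at a fixed depth, and hence only on $a_i$. Collecting terms gives the functions $\omega_i$.

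*Running time.* First suppose $\ell=0$. Then there are no free groups or outer positions, so $\mathrm{Free}_P=1$ and $J_P=\emptyset$. In each child, find one tuple of each realized type. Scanning the children as in Lemma 4.3 then realizes every realizable configuration, and model checking in $H_P$ gives $\mathrm{Out}_P$. This takes $O(\log n)$ model-checking calls per node. Nodes of equal depth are disjoint, so the algorithm is fast.

It follows that the answers to any fixed formula can be counted by a fast algorithm, with vertex weights if desired. Decompose with all the free variables in $\bar x$, test one tuple of each cell, and apply Lemma 4.3.

For general $\ell$, use this counting algorithm to obtain $N_Q(\emptyset,\tau)$, $W_Q(\emptyset,\tau)$ and both versions of $\mathrm{Out}_P$. For the last two, mark the margins and one realization of the groups by colours. Obtain $\mathrm{Free}_P(\kappa,S)$ for $S\subseteq J_P$ by scanning the children. Each node is the subject of boundedly many counting calls, so the whole algorithm is fast. □

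**Corollary 4.11** *On a monadically stable class, for fixed first-order formulas and fixed $\varepsilon>0$, there are fast algorithms that*

1. *count the tuples satisfying $\chi(\bar x)$;*
2. *maximize $\sum_{b:\,G\models\varphi(\bar a,b)}w(b)$ exactly over the tuples $\bar a$ satisfying $\chi$, for given integer weights $w$;*
3. *maximize $\#\varphi(\bar a)/\#\psi(\bar a)$ within a factor $1+\varepsilon$ over the tuples satisfying $\chi$ and $\#\psi(\bar a)>0$, for any fixed number of counted variables.*

**Proof.** Item 1 was shown above. For the others, include $\chi$ among the formulas and discard the cells where it fails. For item 2, apply Lemma 4.3 in the max-plus semiring. For item 3, decompose with accuracy $\sqrt{1+\varepsilon}-1$ and evaluate one tuple of each cell. □

**Remark.** Item 2 includes weighted PARTIAL DOMINATING SET, at any fixed distance, parameterized by the number of chosen vertices.

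### 4.5 Answering metaqueries

The *incidence graph* of **DB** has a vertex for each constant, relation name and fact. A fact is adjacent to its name. It is joined to its $i$-th argument by a path of length two whose middle vertex has colour $i$. Further colours give the kind of each vertex and the arity of each name, and single out each mentioned name.

For a fixed parameter, a nowhere dense class of instance graphs gives a nowhere dense class of incidence graphs. Indeed, fact vertices and middle vertices have bounded degree, so a large subdivided clique has only constants and names as branch vertices. Discarding boundedly many branch vertices removes all mentioned names from it. Its remaining paths shorten to paths of the instance graph.

The *layout* of an instantiation gives the argument list of each pattern, up to renaming of fresh variables. For each type there are boundedly many layouts, and we treat them in turn. For a fixed layout, instantiations correspond to the tuples $\bar a$ of relation names with suitable arities, which is a first-order condition.

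The indices now take the following form.

- Confidence is $\#\varphi(\bar a)/\#\psi(\bar a)$. Here $\psi$ says that $\bar y$ solves the body, and $\varphi$ adds that this solution extends to the head.
- Cover is such a ratio with a single counted variable $y$. Here $\psi$ says that the fact $y$ matches the head, and $\varphi$ adds that this match extends to the body.
- Support is the maximum of the analogous ratios for the body atoms.

A ratio with denominator zero is read as zero. All the formulas are first-order. A metaquery without predicate variables is evaluated directly by Corollary 4.11(1).

**Theorem 4.12** *Fix a nowhere dense class of instance graphs, a value of the parameter, a type, and $\varepsilon,\delta>0$.*

1. *The threshold problems for support and for cover can be decided in time $O(n^{1+\delta})$.*
2. *In the same time, one can find an instantiation whose confidence is within a factor $1+\varepsilon$ of the best, if any instantiation exists.*
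3. *Given thresholds $\theta_{sup},\theta_{cvr},\theta_{cnf}$, one can list instantiations without repetition, with preprocessing time and delay $O(n^c)$ for an absolute constant $c$. The list contains every instantiation exceeding all three thresholds. Every listed instantiation exceeds $\theta_{sup}$ and $\theta_{cvr}$, and has confidence above $\theta_{cnf}/(1+\varepsilon)$.*

**Proof.** A ratio exceeds $\theta$ exactly when $\#\varphi-\theta\,\#\psi>0$. With one counted variable, this expression is a sum of unary functions on each cell. Lemma 4.3 maximizes it, which proves item 1. Item 2 follows from Corollary 4.11(3).

For item 3, decompose with respect to all the formulas, with an accuracy $\eta$ satisfying $(1+\eta)^4\le1+\varepsilon$. Confidences within a cell differ by a factor of at most $(1+\eta)^2$. Evaluate one instantiation in each cell that consists of instantiations. Keep the cell if this confidence exceeds $\theta_{cnf}/(1+\eta)^2$. Both requirements on confidence then hold.

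In each kept cell, search depth first, fixing $a_1,a_2,\dots$ in turn. Fixing a coordinate replaces $A_i$ by a singleton and leaves a cell. Enter a branch only if it contains a tuple exceeding the cover and support thresholds.

To test this, try each body atom. The cover and the ratio of this atom involve four counts, each a sum of unary functions of absolute value $O(n)$. Apply Lemma 4.3 to sets of integer vectors of length four, with union and sumset as the operations. All sets have size $O(n^4)$, and the result lists the attainable values of the four counts.

Every branch entered leads to an output, and the cells are disjoint. This gives the stated delay, without repetitions. □

**Theorem 4.13** *If $\mathcal G$ has locally almost bounded degree, then for each parameter value, type and $\delta>0$, an instantiation of maximum confidence can be found in time $O(n^{2+\delta})$, if any instantiation exists.*

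**Proof.** We use the locality of counting [16, Chapter 8]. There is a radius $\rho$, depending only on the quantifier rank and the number of variables of $\varphi$, such that tuples with isomorphic $\rho$-neighbourhoods in a coloured graph have the same value of $\#\varphi$.

Call a literal *active* if it is the head, or is linked to the head by a chain of literals in which consecutive ones share an ordinary variable. If the inactive literals have no solution, the confidence is zero. Otherwise it equals the confidence of the rule formed by the active literals. Choose $\rho$ for the two counts defining the latter.

Let $G^-$ be the incidence graph without the mentioned names. These graphs have locally almost bounded degree, because a vertex of bounded degree in the instance graph occurs in boundedly many facts.

If the confidence is positive, the active literals have a common solution. Every name used in an active literal is then either mentioned or within a bounded distance $r$, in $G^-$, of the head fact $v$ of this solution.

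Try every $v$. Let $Z$ consist of the mentioned names and of the vertices of degree above $\Delta$ within distance $r+\rho$ of $v$ in $G^-$, where $\Delta$ is given by Definition 3.2. The size of $Z$ is bounded. Isolate its members, recording each of them and its former neighbourhood by colours. This does not change the quantifier rank of our formulas.

Every candidate tuple of active names now has a $\rho$-neighbourhood of bounded size. There are boundedly many isomorphism types of such neighbourhoods. Each is first-order definable and determines the confidence of the active rule.

For each isomorphism type, use Proposition 4.4(a) to find an instantiation that has this type and whose inactive literals have a solution, if there is one. Evaluate it by Corollary 4.11(1). The best instantiation found is optimal, unless all confidences are zero, in which case any instantiation will do. The work for each $v$ is $O(n^{1+\delta})$. □

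This completes the proof of Theorem 3.6.

## 5 Conclusions

We have classified metaquerying over every subgraph-closed class of instance graphs, with the size of the metaquery and the arity as parameter. Figure 1 collects the results, which hold for all three instantiation types. The separation between confidence and the other indices found in [2] reappears as a difference in the databases on which they are tractable. It disappears when a fixed relative error in confidence is allowed.

| Subgraph-closed class | Support, cover | Confidence within $1+\varepsilon$ | Exact confidence |
|---|---|---|---|
| Locally almost bounded degree | $O(n^{1+\delta})$ (Th. 4.12) | $O(n^{1+\delta})$ (Th. 4.12) | $O(n^{2+\delta})$ (Th. 4.13) |
| Any other nowhere dense class | $O(n^{1+\delta})$ (Th. 4.12) | $O(n^{1+\delta})$ (Th. 4.12) | $W[1]$-hard (Th. 3.8) |
| Not nowhere dense | $W[1]$-hard (Th. 3.7) | $W[1]$-hard (Th. 3.7) | $W[1]$-hard (Th. 3.7) |

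Figure 1: Summary of the results.

The hidden constants are very large, as is usual for algorithms based on logical types. We leave open the classification for relations of unbounded arity, and how far Corollary 4.11 extends beyond monadically stable classes.
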